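# A 1.6664-Approximation Algorithm for the Metric Multiple Depot, Terminal Hamiltonian Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathinam and Sengupta announced a 5/3-approximation algorithm for the Multiple Depot, Terminal Hamiltonian Path Problem with symmetric costs obeying the triangle inequality. Under the same assumptions, and with the number of salesmen part of the input, this paper gives a deterministic polynomial-time algorithm of ratio 1.6664 < 5/3. We also show that the linear programming bound behind the earlier analysis is false. To our knowledge, the best ratio previously established for the problem was therefore 2. The exponent in our running time is a very large constant.

**Keywords**

Multiple Depot Routing, Hamiltonian Paths, Matroid Intersection, Randomized Rounding, Approximation Algorithm.

## I. INTRODUCTION

An instance of the Multiple Depot, Terminal Hamiltonian Path Problem (MDTHPP) has $k$ depots, $k$ terminals and $n\ge k$ destinations. The task is to cover these vertices by $k$ vertex-disjoint paths of least total cost. Each path must run from a depot to a terminal and contain at least one destination. The pairing of depots with terminals is free.

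Rathinam and Sengupta gave a 2-approximation algorithm for metric costs [2] and later announced the ratio 5/3 [1]. Their proof passes through the claim that a certain linear relaxation has integrality ratio at most 5/3. The appendix gives instances on which that ratio tends to 2. We prove the ratio 1.6664 for every $k$ by a different method. The margin below 5/3 is small, and the algorithm is of theoretical interest only.

For one salesman, Hoogeveen [3] obtained 5/3 and Zenklusen [4] obtained 3/2. Traub, Vygen and Zenklusen [5] reduced that case to the Travelling Salesman Problem (TSP) with arbitrarily small loss.

MDTHPP also contains the Multiple Depot TSP: put a terminal and an extra destination at the location of each depot. For that special case, the ratios $3/2$ of [6] and $3/2+\varepsilon$ of [7] need time exponential in $k$. The best published polynomial-time ratio we know for unrestricted $k$ is $1+1/\sqrt2\approx1.707$, due to Zhao, Liu and Xiao [8]. Their paper is the closest to this one. The variant with prescribed depot-terminal pairs is studied in [9], [10].

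### A. Our approach

We first compute $k$ paths and a forest that attaches the remaining destinations to them. As in [1], this is a matroid intersection problem. Its weights use the vertex labels of Zhao, Liu and Xiao [8]. We then build two solutions and keep the cheaper.

The first corrects the parities of the forest, in the manner of Christofides [18]. Its analysis borrows a charging argument from [8]. It also cancels path arcs by orienting an Eulerian graph, as in work on the mixed postman problem [11], and prices the reconnection in advance, as Sebő and van Zuylen do [12].

The second modifies the paths along closed walks sampled from a linear program and attaches the missed destinations by doubled edges. Sampling followed by doubling is used in [9]. Here the samples must also keep the terminals matched and leave each salesman a destination of his own. The linear program is solved with a dynamic program over distance levels, in the spirit of [13], [5].

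The first solution is good when the paths are short and the forest is expensive. The second is good otherwise.

## II. PROBLEM FORMULATION

Let $D,T,U$ be the sets of depots, terminals and destinations. Put $R=D\cup T$ and $V=R\cup U$, and call the vertices of $R$ *roots*. The costs $c(u,v)$ are nonnegative rationals, are symmetric, and satisfy the triangle inequality on $V$. Costs of multisets count multiplicity. Fix an optimal solution $X$, directed from depots to terminals, of cost $C_{opt}$.

We use the following consequence of Kruskal's algorithm.

**Threshold formula.** Let $w\ge 0$ be edge weights, $H$ a set of free edges and $S\ne\emptyset$ a vertex set. The least weight needed to join every vertex to $S$ is $\int_0^\infty N(t)\,dt$. Here $N(t)$ counts the components of $(V,H\cup\{e:w(e)\le t\})$ that miss $S$.

Suppose $V$ is linearly ordered with the roots first. The *price* $\pi_v$ of a destination $v$ is the least $t$ such that $v$ reaches an earlier vertex along edges of cost at most $t$. Roots have price 0. In particular, $\pi_v\le c(u,v)$ whenever $u$ precedes $v$.

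**Lemma II.1:**

1. The prices on a path, omitting one largest price, sum to at most the cost of the path. If the path contains a root, nothing need be omitted.
2. Let $S\supseteq R$ be an initial segment of the order. Any edge set joining all vertices to $S$ costs at least $\pi(V\setminus S)$.

*Proof:* A vertex with $\pi_v>t\ge0$ is the earliest vertex of its component in the graph of edges of cost at most $t$. Such vertices thus lie in distinct rootless components. A path through $m$ of them has at least $m-1$ edges of cost above $t$, and at least $m$ if it contains a root. Integrating over $t$ gives part 1. The components of those outside $S$ miss $S$, so the threshold formula gives part 2. ∎

Applying part 1 to $X$ gives $\pi(U)\le C_{opt}$.

For a multiset $A$ of arcs, let $\operatorname{div}A$ be out-degree minus in-degree. Let $\chi_S$ be the indicator of $S$.

**Lemma II.2:** Let $A^0,A^1$ be multisets of arcs. Let $s:V\to\mathbb Z$ vanish on $R$ and satisfy $s\le1$ and
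$$\operatorname{div}A^0=\chi_D-s,\qquad \operatorname{div}A^1=s-\chi_T .$$
Suppose every destination outside a set $Z$ is joined to an earlier vertex in $A^0\cup A^1$, ignoring directions. Then a feasible solution of cost at most $c(A^0)+c(A^1)+2\pi(Z)$ can be found in polynomial time.

*Proof:* Add all edges of cost at most $t$ to $A^0\cup A^1$. The earliest vertex of any rootless component then lies in $Z$ and has price above $t$. By the threshold formula, edges of total cost at most $\pi(Z)$ join everything to $R$. Add them to $A^1$ in both directions.

Place $A^0$ and $A^1$ on two copies $V^0,V^1$ of $V$. Add one arc $(v^0,v^1)$ if $s(v)=1$, and $|s(v)|$ arcs $(v^1,v^0)$ if $s(v)<0$. The resulting digraph decomposes into cycles and $k$ paths from distinct depots in $V^0$ to distinct terminals in $V^1$. Each path uses some arc $(v^0,v^1)$. Reserve that destination $v$ for it. The reserved destinations are distinct.

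Project to $V$. Every component contains a root and hence a path, so all cycles can be spliced into the paths. Shortcut intermediate roots and repeated destinations, keeping each reserved destination on its own path. ∎

## III. TWO RELAXATIONS OF MDTHPP

Throughout,
$$\mu=8/39,\qquad \lambda=47/100,\qquad K=10^7 .$$

### A. A constrained forest

The following labels are those of [8]. Set $\ell=0$ on $R$. Repeatedly choose a labelled $u$ and an unlabelled $v$ minimizing
$$\ell(u)+(1+\mu)\,(c(u,v)-\ell(u))^+,$$
and let $\ell(v)$ be this minimum. Labels are assigned in nondecreasing order. Define
$$\theta(u,v)=\big(c(u,v)-\min\{\ell(u),\ell(v)\}\big)^+,\qquad w=c+\mu\theta .$$
The selection rule gives, for all $u,v$,
$$|\ell(u)-\ell(v)|\le(1+\mu)\,\theta(u,v).\tag{1}$$
The edge selected for $v$ has $w$-weight at most $\ell(v)$. Hence
$$v\text{ reaches }R\text{ along edges of }w\text{-weight at most }\ell(v).\tag{2}$$
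Since $c\le w$, this implies $\pi_v\le\ell(v)$.

The *descent* of an arc set $A$ is $\Delta(A)=\sum_{(u,v)\in A}(\ell(u)-\ell(v))^+$.

**Proposition III.1:** In polynomial time one can find a system $P$ of $k$ disjoint depot-terminal paths, each containing a destination, and an edge set $Q$ joining every vertex to $V(P)$, such that
$$c(P)+c(Q)+\mu\big(\theta(Q)+\Delta(X)-\Delta(P)\big)\le C_{opt}.\tag{3}$$

*Proof:* Call an edge between two destinations *flat* if $\theta$ vanishes on it. By (1), its ends have equal labels. Take the following weighted ground set:

- the flat edges, with weight $c$;
- the arcs $(u,v)$ with $u\in D\cup U$ and $v\in U\cup T$ distinct, not both roots, and $uv$ not flat, with weight $c(u,v)-\mu(\ell(u)-\ell(v))^+$;
- a loop $(v,v)$ of weight $\ell(v)$ for each $v\in U$.

Define graphic matroids on $U\cup T\cup\{\rho\}$ and on $U\cup D\cup\{\rho\}$, where $\rho$ is a new vertex. A flat edge represents itself in both. An arc or loop $(u,v)$ represents $\rho v$ in the first and $\rho u$ in the second.

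In a common base the flat edges form a forest on $U$. Call its trees *blocks*. Each block contains exactly one head and one tail of the chosen arcs and loops. Each depot is a tail once, and each terminal is a head once. Conversely, these conditions define a common base. So $X$ gives a common base of weight $C_{opt}-\mu\Delta(X)$.

Compute a common base of minimum weight [14]. With the blocks contracted, it consists of $k$ depot-terminal paths and some cycles, possibly loops. Route the paths through their blocks to obtain $P$. Let $Q_0$ be the chosen flat edges that are not on $P$.

By (1), every arc has $c(u,v)\ge\min\{\ell(u),\ell(v)\}+|\ell(u)-\ell(v)|/(1+\mu)$. Around a cycle, the descent is half the sum of the label differences. Since $1/(1+\mu)-\mu/2\ge1/2$, a cycle weighs at least $\sum(\ell(u)+\ell(v))/2$, summed over its arcs. This is the sum of the labels of its blocks, and the same bound holds for a loop. Writing $\Lambda$ for the sum of the labels of the blocks disjoint from $P$, we get
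$$c(P)-\mu\Delta(P)+c(Q_0)+\Lambda\le C_{opt}-\mu\Delta(X).$$

Let $Q$ join all vertices to $V(P)$ at least $w$-weight. By (2), every component of $Q_0\cup\{e:w(e)\le t\}$ that misses $V(P)$ contains a block disjoint from $P$ of label above $t$. The threshold formula gives $w(Q)\le w(Q_0)+\Lambda=c(Q_0)+\Lambda$, and (3) follows. ∎

By (1), $\Delta(P)\le(1+\mu)c(P)$. So (3) implies $c(P)\le2C_{opt}$.

Write the $i$th path as a *first arc* $e_i=(d_i,u_i)$ followed by a *remainder* $P_i$ from $u_i$ to a terminal $t_i$. Let $B=\{u_1,\dots,u_k\}$. From now on, order $V$ as follows: $R$, then $B$, then the other destinations of each $P_i$ in path order, then the rest. Put
$$f=\sum_i c(e_i),\quad g=\sum_i c(P_i),\quad a=\pi(B),\quad b=\pi(V(P)\setminus B),\quad q=\pi(V\setminus V(P)).$$
The definition of prices and Lemma II.1 give
$$a\le f,\qquad a+b\le g,\qquad q\le c(Q).\tag{4}$$
First arcs have no descent. An arc $(u,v)$ of a remainder has $\pi_v\le\min\{\ell(v),c(u,v)\}$, so by (1) its descent is at most $(1+\mu)(c(u,v)-\pi_v)$. Therefore
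$$\Delta(P)\le(1+\mu)(g-b).\tag{5}$$

### B. A linear program of exchanges

Define a digraph $\mathcal G$ on $V$, new nodes $\alpha_1,\dots,\alpha_k$, and new nodes $\beta_v$ for $v\in U\setminus B$. Each arc stands for a directed walk in $V$, and its *length* is the cost of that walk. Some arcs use a *resource*.

| Arc | Walk it stands for | Resource |
|---|---|---|
| *ordinary* arc $(u,v)$, for distinct $u,v\in V$ | $u,v$ | none |
| $(t_i,u_i)$ and $(t_i,\alpha_i)$ | $P_i$ reversed | $P_i$ |
| $(\alpha_i,\alpha_j)$, with $i=j$ allowed | $u_i,d_i,u_j$ | $e_i$ |
| $(\alpha_i,\beta_v)$ | $u_i,d_i,v$ | $e_i$ |
| $(\beta_v,v)$ | empty | $v$ |

An *exchange* is a closed walk in $\mathcal G$ together with a set of destinations that it *covers*. Each covered destination must be joined to an earlier vertex by ordinary arcs of the walk, ignoring directions. For each $v\in U$ we also allow a *dummy* exchange, which has no arcs, has length $2\pi_v$, and covers $v$.

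**Proposition III.2:** In polynomial time one can find a list of exchanges $m$, none using a resource twice, and weights $0<x_m\le1$ such that:

1. each resource $P_i$ and each resource $e_i$ is used with total weight exactly 1;
2. each resource $v\in U\setminus B$ is used with total weight at most 1;
3. each destination is covered with total weight at least 1;
4. $\sum_m x_m\operatorname{len}(m)\le C_{opt}+c(P)+39C_{opt}/K$.

*Proof:* See Appendix A. ∎

A *chain* of an exchange is a maximal portion of its walk on the new nodes. It is either a cycle of $\alpha$-nodes or a path from some $\alpha_i$ to some $\beta_v$. In the latter case it stands for a walk from $u_i$ to $v$.

## IV. APPROXIMATION ALGORITHM FOR MDTHPP

Compute $P$, $Q$ and the prices. Build the two solutions below and return the cheaper. Both constructions start with $A^0=\{e_1,\dots,e_k\}$ and $A^1=P_1\cup\dots\cup P_k$.

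**Parity solution.**

1. For each arc $(u,v)$ of a remainder, add to the complete graph a parallel *special* edge of cost $\pi_v$.
2. In this multigraph, find a cheapest edge set $J$ with the same odd-degree vertices as $Q$. This is a minimum join problem [14].
3. Give the multiset union of $Q$ and $J$ an Eulerian orientation and add it to $A^1$. Whenever a special edge opposes its arc of $P$, delete both.
4. Apply Lemma II.2. Do the same for the reverse orientation and keep the better result.

**Exchange solution.**

1. Compute the weights of Proposition III.2. Let $W=\sum_m x_m$ and $M=\lceil KW^2\rceil$. In each of $M$ independent rounds, draw exchange $m$ with probability $\lambda x_m/M$, and nothing with the remaining probability.
2. Call a chain *successful* if it is a cycle, or if it ends at $\beta_v$ and no exchange drawn earlier uses the resource $v$. Add the walks of successful chains to $A^0$. Add the rest of the walks of the drawn exchanges to $A^1$.
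3. If the resource $P_i$ has been used, delete $P_i$ and one reversed copy from $A^1$. If the first use of $e_i$ is in a successful chain, delete $e_i$ and that reversed copy from $A^0$. We say that these resources are *cancelled*.
4. Apply Lemma II.2.

Section V-B shows how to make the draws deterministically. Our main result is the following.

**Theorem IV.1:** For nonnegative symmetric costs satisfying the triangle inequality, and for any number of salesmen, this algorithm finds in deterministic polynomial time a feasible solution of MDTHPP of cost at most $1.6664\,C_{opt}$.

## V. PROOFS

### A. Bound on the cost of the parity solution

**Proposition V.1:** The parity solution is feasible, and its cost $C_1$ satisfies
$$C_1\le\Big(\frac12+\frac1\mu\Big)C_{opt}-\Big(\frac1\mu-1\Big)(f+g+q)+\frac{f+b}2+(1+\mu)(g-b).$$

*Proof:* Adding a circulation and deleting opposite arcs preserve divergence. So Lemma II.2 applies with $s=\chi_B$ and with $Z$ the set of destinations whose entering arc of $P$ was deleted. Indeed, every other destination on $P$ keeps its arc from an earlier vertex, and $Q$ joins the destinations off $P$ to $V(P)$.

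A special edge in $J$ parallel to $(u,v)$ contributes $c(u,v)$ to the resulting bound in one orientation. In the other it contributes $-c(u,v)+2\pi_v$. The average is $\pi_v$, its cost in step 1. Hence
$$C_1\le c(P)+c(Q)+\operatorname{cost}(J).\tag{6}$$

Let $H$ be the multiset union of $X$, the first arcs and all special edges. It spans $V$, has even degrees, and costs $C_{opt}+f+b$.

We now argue as in [8, Lemma 3]. Contract the components of $H$. Delete cycles, including loops and parallel pairs, from the image of $Q$ until a forest $Y$ remains. This preserves the degree parities of the contracted nodes. So each component of $H$ contains an even number of vertices at which $Q$ and $Y$ differ in parity.

Mark one occurrence of each such vertex on an Euler tour of its component. Taking alternate pieces between the marks corrects these parities, and the cheaper alternative costs at most half the component. Thus
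$$\operatorname{cost}(J)\le\tfrac12(C_{opt}+f+b)+c(Y).$$

Since $Y$ is a forest, its edges can be assigned to distinct incident components of $H$. An edge $e$ costs at most $\theta(e)$ plus the largest label in its assigned component. That label occurs on a path of $X$ within the component. This path ends at label 0, so its descent is at least that label. Hence $c(Y)\le\theta(Q)+\Delta(X)$, and (3) gives
$$c(Y)\le\Delta(P)+\big(C_{opt}-c(P)-c(Q)\big)/\mu .$$
Substitute into (6), and use (5), $c(P)=f+g$ and $c(Q)\ge q$. ∎

### B. Bound on the cost of the exchange solution

**Proposition V.2:** The exchange solution is always feasible. The draws can be fixed in deterministic polynomial time so that its cost $C_2$ satisfies
$$C_2\le0.47001\,C_{opt}+1.25\,q+0.8607\,f+0.7201\,g+0.3672\,(a+b).$$

*Proof:* **Feasibility.** Start with $s=\chi_B$. For each successful chain from $\alpha_i$ to $\beta_v$, lower $s(u_i)$ by one and raise $s(v)$ by one. Since exchanges are closed walks, the divergence equations of Lemma II.2 continue to hold. Each $v\notin B$ is raised at most once, so $s\le1$. Cancellation does not affect divergence.

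The *entering resource* of $u_i$ is $e_i$, and that of any other destination on $P_i$ is $P_i$. Let $Z$ consist of the destinations that no drawn exchange covers and that either lie off $P$ or have their entering resource used exactly once.

If an entering resource is unused, its original arcs survive. If it is used at least twice, a reversed copy survives. Ordinary arcs of exchanges are never deleted. So every destination is joined to an earlier vertex, except possibly those in $Z$ and those covered by a drawn dummy. The lengths of the dummies pay for the latter. Lemma II.2 gives $C_2\le\Psi$, where
$$\Psi=c(P)+\sum_{\text{draws}}\operatorname{len}(m)-2\sum_{P_i\text{ cancelled}}c(P_i)-2\sum_{e_i\text{ cancelled}}c(e_i)+2\pi(Z).$$

**Expectation.** Suppose first that each exchange $m$ arrives in an independent Poisson process of rate $x_m$ on $[0,\lambda]$. Put $E=e^{-\lambda}$. The expected total length is $\lambda\sum_m x_m\operatorname{len}(m)$. The other terms are bounded as follows.

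- The resource $P_i$ is cancelled with probability $1-E$.
- Suppose an exchange using $e_i$ arrives at time $\tau$. It cancels $e_i$ if no earlier arrival uses $e_i$ or the resource $v$, if any, at the end of its chain. These exchanges have total rate at most 2. The users of $e_i$ have total rate 1, so $e_i$ is cancelled with probability at least $\int_0^\lambda e^{-2\tau}d\tau=(1-E^2)/2$.
- A destination off $P$ lies in $Z$ with probability at most $E$.
- Let $v$ be a destination on $P$. Let $y\le1$ be the total rate of the exchanges that use its entering resource without covering $v$. For $v\in Z$, exactly one of these must arrive, and no exchange covering $v$ may arrive. The probability is at most $\lambda ye^{-\lambda y}E\le\lambda E^2$, because $ye^{-\lambda y}$ increases on $[0,1]$.

Together with Proposition III.2, these estimates give
$$\mathbb E\Psi\le\lambda\Big(1+\frac{39}K\Big)C_{opt}+2Eq+(\lambda+E^2)f+(\lambda-1+2E)g+2\lambda E^2(a+b).\tag{7}$$

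Now divide $[0,\lambda]$ into $M$ equal intervals. Bernoulli and Poisson variables of mean $p$ differ by at most $p^2$ in total variation. So the sequence drawn by the algorithm can be coupled with the Poisson sequence, with disagreement probability at most $M(\lambda W/M)^2\le1/K$.

The expected total lengths in the two processes agree exactly. The rest of $\Psi$ ranges over an interval of length at most $2c(P)+2\pi(U)\le6C_{opt}$. Thus (7) holds for the algorithm after adding $6C_{opt}/K$. The stated coefficients follow from $E<0.625003$ and $q\le C_{opt}$.

**Derandomization.** Given the first rounds, the conditional expectation of $\Psi$ is computable in polynomial time. Indeed, each event in $\Psi$ is a disjoint union of polynomially many events that restrict the rounds separately: specify the round and the exchange of the first use, where there is one. Fix the rounds in turn without increasing the conditional expectation. ∎

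### C. Proof of the approximation ratio

With $\mu=8/39$, Proposition V.1 gives
$$C_1\le5.375\,C_{opt}-3.875\,q-3.375\,f-2.6698\,g-0.7051\,b .$$
Add $3.1$ times the bound of Proposition V.2. The terms in $q$ cancel, and
$$C_1+3.1\,C_2\le6.8321\,C_{opt}-0.706\,f-0.437\,g+1.139\,a+0.434\,b .$$
By (4), the last four terms sum to at most $-0.004a-0.003b\le0$. Hence
$$\min\{C_1,C_2\}\le\frac{6.8321}{4.1}\,C_{opt}\le1.6664\,C_{opt}.$$
This proves Theorem IV.1. ∎

## VI. APPENDIX

### A. Proof of Proposition III.2

We define a family of exchanges over which the linear program can be solved, and then show that the family contains a cheap solution.

We use Bourgain's theorem in its distance-to-subsets form [16], [17]. There is an absolute constant $C_0\ge1$ with the following property. Every metric space with $N\ge2$ points has a distribution on nonempty subsets $S$ such that, for all points $u,v$,
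$$\mathbb E\,|c(u,S)-c(v,S)|\ge\frac{c(u,v)}{C_0\log_2N}.\tag{8}$$
Here $c(v,S)$ is the distance from $v$ to $S$. Points at distance zero may be identified.

Define constants by
$$h_0=1,\qquad \kappa_j=3KC_0\log_2(2h_j),\qquad h_{j+1}=\lceil5\kappa_jh_j\rceil .$$
The numbers $y_j=\log_2(2h_j)$ satisfy $y_{j+1}\le y_j+\log_2y_j+O(1)$, so $y_j=O(j\log j)$. Hence $\sum_j1/\kappa_j$ diverges. Fix $r$ with
$$\prod_{j<r}\Big(1-\frac1{2\kappa_j}\Big)\le\frac1K,$$
and put $h=h_r$. Neither $r$ nor $h$ depends on the instance.

A *band* is a set $\{v\in V:t<c(v,S)\le t'\}$, where $t,t'$ are real and $1\le|S|\le2h$. Let $\mathcal Y$ be the family of intersections of at most $r$ bands. It has polynomial size and contains $V$.

A *jump* is a simple path in $\mathcal G$ from a terminal to a destination that uses no ordinary arc. A *step* is an ordinary arc or a jump. The *span* of a step from $u$ to $v$ is $c(u,v)$, which is at most its length. The vertices of a walk made of steps are the ends of its steps. A single vertex also counts as a walk.

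Fix an *anchor* $z\in V$, and allow jumps only if $z\in R$. A *system on* $Y\in\mathcal Y$ is a list of at most $h$ such walks, with a covered set of destinations. These must lie in $Y$, come after $z$, and be vertices of the walks. A system is *admissible* in either of two cases.

- Each of its walks has at most two steps.
- $Y$ is the disjoint union of nonempty sets $Y',Y''\in\mathcal Y$, and the system is glued from admissible systems on $Y'$ and $Y''$. Gluing arranges all their walks into sequences, joins consecutive walks by one step, and unites the covered sets.

An admissible system has $O(h|V|)$ steps.

An *admissible exchange* is a dummy, a simple cycle of $\alpha$-nodes, or an admissible system on $V$ with one walk, starting at its anchor $z$ and closed by one step back to $z$. The last kind is a valid exchange: following ordinary arcs forward from a covered destination leads to a terminal or to $z$.

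**Lemma VI.1:** The minimum of $\sum_m x_m\operatorname{len}(m)$ over nonnegative weights on admissible exchanges, subject to conditions 1–3 of Proposition III.2 with uses counted with multiplicity, can be found in polynomial time, together with an optimal solution.

*Proof:* The program has polynomially many rows, and its columns have polynomial encoding length. By the ellipsoid method [15], it suffices to separate the dual constraints. A dual solution modifies the arc lengths of $\mathcal G$ and gives a reward for each covered destination. We must decide whether some admissible exchange has modified length less than its reward.

Check the dummies directly. Test for a negative cycle among the $\alpha$-nodes. If there is none, compute a shortest jump between each pair of ends.

For each anchor, tabulate the least modified length minus reward of an admissible system. The table is indexed by $Y\in\mathcal Y$ and by the list of at most $h$ pairs of walk ends, and is filled in order of increasing $|Y|$. Each entry has polynomially many base cases and gluings. Rewards add correctly because $Y'$ and $Y''$ are disjoint. Finally, try every closing step. ∎

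A *ring* is a walk of steps through distinct vertices $v_0,\dots,v_p$, followed by a closing step to $v_0$, where $v_0$ is the earliest of these vertices. We take $v_0$ as its anchor. A ring with a jump contains a terminal, so its anchor is a root.

A *segment* is a subwalk $v_i,\dots,v_j$ with $i\le j$. Its diameter is that of its vertex set. A ring is *taut* if the span of every segment is at most $3K$ times its diameter.

**Lemma VI.2:** A ring of span $L$ can be replaced by taut rings with the same jumps, increasing both total length and total span by at most $5L/K$. Every non-anchor vertex remains a non-anchor vertex of some ring.

*Proof:* Call a segment *loose* if its span exceeds $K$ times its diameter. While there is one, take an inclusion-minimal loose segment $v_i,\dots,v_j$, of span $\sigma$, and let $y$ be its earliest vertex.

Close this segment by the ordinary arc $(v_j,v_i)$ to form a new ring anchored at $y$. In the old ring, replace it by ordinary arcs along $v_i,y,v_j$, omitting a repeated vertex. The old ring keeps its anchor and keeps $y$, which gives the last assertion. A loose segment has more than $K$ steps, so the process ends.

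Each operation adds at most $3\sigma/K$ to the totals and lowers the span of the old ring by at least $(1-2/K)\sigma$. The total increase is therefore at most $3L/(K-2)\le5L/K$.

The final old ring has no loose segment. By minimality, every subsegment of a removed segment has span at most $K+1$ times its diameter. A segment of a new ring consists of at most two such subsegments and one added arc. Its span is at most $2K+3\le3K$ times its diameter. ∎

**Lemma VI.3:** A taut ring of span $L$ can be replaced by admissible exchanges with the same jumps that cover all its non-anchor destinations. The total length increases by at most $4L/K$.

*Proof:* The *strands* of $Y\subseteq V$ are the maximal segments whose vertices all lie in $Y$. The set $V$ has one strand. We partition $V$ recursively to depth $r$.

Suppose $Y$ is at depth $j<r$ and has at most $h_j$ strands, of total span $L_Y$. If $L_Y=0$, make $Y$ a leaf. Otherwise choose a diametral pair in each strand and apply (8) to these at most $2h_j$ vertices. By tautness, some nonempty set $S$ of them has the following property. The differences of $\varphi=c(\cdot,S)$ across the chosen pairs, in absolute value, sum to at least $L_Y/\kappa_j$.

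A step *crosses* level $t$ if exactly one of its ends has $\varphi\le t$. Let $N(t)$ count the steps of strands of $Y$ that cross $t$, and let $N'(t)$ count the strands containing such a step. Since $\varphi$ is 1-Lipschitz,
$$\int N\le L_Y,\qquad \int N'\ge L_Y/\kappa_j,\qquad N'\le\min\{N,h_j\}.$$
Call $t$ *good* if $N(t)\le2\kappa_jh_j$. The other levels have measure at most $L_Y/(2\kappa_jh_j)$, so they contribute at most $L_Y/(2\kappa_j)$ to $\int N'$. Consequently the steps that cross good levels have total span at least $L_Y/(2\kappa_j)$.

Cut $Y$ at all good levels into nonempty parts $Y_1,Y_2,\dots$, in order of $\varphi$. These are its children. Each child, and each union $Y_1\cup\dots\cup Y_i$, is the intersection of $Y$ with a band bounded by good levels. It therefore belongs to $\mathcal Y$ and has at most $h_j+4\kappa_jh_j\le h_{j+1}$ strands. The strands of the children have total span at most $(1-1/(2\kappa_j))L_Y$.

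By the choice of $r$, the strands of all leaves have total span at most $L/K$. Treat each leaf strand, of span $\sigma$, as follows.

- Replace it by at most two ordinary arcs with the same ends, passing through one of its vertices of largest price. Cover that vertex if it is a destination other than the anchor. The new arcs cost at most $\sigma$.
- Cover its other destinations by dummies. By Lemma II.1, these cost at most $2\sigma$.
- Close each of its jumps by an ordinary arc, making a separate admissible exchange. These arcs cost at most $\sigma$ in total.

The replaced strands of each leaf form an admissible system. The strands of a disjoint union are obtained by gluing the strands of its two parts. Gluing the children one at a time, along the unions $Y_1\cup\dots\cup Y_i$, therefore yields an admissible system on $V$. Add the closing step of the ring. The total increase in length is at most $4L/K$. ∎

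*Proof of Proposition III.2:* Let $v_i$ be the destination that follows $d_i$ in $X$. Select these arcs of $\mathcal G$:

- all arcs of $X$ that do not leave a depot, as ordinary arcs;
- for each $i$, the arc $(\alpha_i,\alpha_j)$ if $v_i=u_j$, and the arcs $(\alpha_i,\beta_{v_i}),(\beta_{v_i},v_i)$ if $v_i\notin B$;
- for each $j$, the non-ordinary arc $(t_j,u_j)$ if $u_j\in\{v_1,\dots,v_k\}$, and the arc $(t_j,\alpha_j)$ otherwise.

Every node they touch has in-degree and out-degree one. They use each $P_i$ and each $e_i$ once, and every other resource at most once. Their total length is $L_0=C_{opt}+c(P)\le3C_{opt}$. They form cycles of $\alpha$-nodes and rings anchored at terminals, and these rings contain every destination.

Apply Lemma VI.2 to the rings. The resulting taut rings have total span at most $2L_0$. Apply Lemma VI.3 to them, and give weight one to each exchange obtained and to each cycle of $\alpha$-nodes. This is a feasible solution of the program in Lemma VI.1, of value at most
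$$L_0+5L_0/K+8L_0/K\le L_0+39C_{opt}/K .$$
So the computed optimum satisfies conditions 1–4.

It remains to remove repeated uses. Two arcs that use the same resource leave the same node. Split the closed walk there into two closed walks, each with the old weight, and repeat. No maximal run of ordinary arcs is broken, and each such run ends at a terminal. So every covered destination can be assigned to a part that contains it. All sums in conditions 1–4 are unchanged.

Finally, an exchange of weight above 1 uses no resource, and its weight may be lowered to 1. ∎

### B. The relaxation of Rathinam and Sengupta

Theorem V.1 of [1] asserts that $C_{opt}$ is at most $5/3$ times the value of the linear relaxation defined there. Consider spanning forests without root-to-root edges in which each tree has one depot and one terminal. An average of such forests is feasible for that relaxation whenever its degrees are 1 at roots and 2 at destinations. The following example resembles the gap known for the Multiple Depot TSP [7].

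Take $k=2$ and the points $0,1/N,\dots,1$ on a line. Put one destination at each interior point. At each end put a depot, a terminal and two destinations. Form a forest as follows.

- At the left end, take a path from the depot through both destinations to the terminal.
- At the right end, take a path from the depot through one destination to the terminal.
- Join a left destination, through all interior destinations in order, to the unused right destination.

This forest costs 1. Roots have degree 1, interior destinations have degree 2, and the four end destinations have degrees $3,2,2,1$. Average over reflection and over swapping the two destinations at either end. All destinations then have degree 2, so the relaxation has value at most 1.

On the other hand, each side of a gap between consecutive points has as many depots as terminals. Every feasible solution thus crosses each gap an even number of times. At most one gap is uncrossed, since destinations between two uncrossed gaps could not reach a depot. Hence $C_{opt}\ge2-2/N$, which exceeds $5/3$ for $N\ge7$ and tends to 2. Adding a sufficiently small constant to all distances between distinct vertices makes the costs positive, as [1] requires, and preserves the conclusion.
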